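\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\DB}{\Delta^{\mathcal{B}}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\marg}{marg}

\title{The Universal Type Structure for Conditional Probability Systems\\
as a Greatest Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Guarino's theorem that a terminal, non-redundant, and
belief-complete type structure exists for $\sigma$-additive conditional probability
systems. The states of nature form an arbitrary measurable space, the conditioning
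events are an arbitrary family of its nonempty measurable subsets, and the set of
players is arbitrary. Every belief about nature and the opponents' hierarchies
generates a hierarchy, from which it can be recovered. The universal structure is the
largest profile of sets of hierarchies that generates itself in this way. The only
theorem that we use without proof is Dynkin's $\pi$--$\lambda$ theorem.
\end{abstract}

\section{Introduction}

In a game with incomplete information, a player holds beliefs about nature, about the
beliefs of her opponents, and so on. Harsanyi \cite{Har} encoded these hierarchies by
types. Any proposed collection of types then raises three questions:
\begin{enumerate}
\item Can every other type structure be mapped into it, in a unique way that preserves
beliefs?
\item Do distinct types have distinct hierarchies?
\item Is every belief about nature and the opponents' types held by some type?
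\end{enumerate}
A structure with these properties is called, respectively, \emph{terminal},
\emph{non-redundant}, and \emph{belief-complete}.

Mertens and Zamir \cite{MZ} obtained all three properties under topological
assumptions. Without topology, Heifetz and Samet \cite{HS98} constructed a terminal
structure, and Meier \cite{Mei} proved it belief-complete by means of an infinitary
logic. For conditional probability systems, which describe beliefs in dynamic games,
Battigalli and Siniscalchi \cite{BS} treated the Polish case and conjectured that
topology could be dispensed with. Guarino \cite{Gua17} confirmed this by extending
\cite{HS98} and, for countably many conditioning events, the logic of \cite{Mei}.
His theorem is the subject of this paper.

The shortest earlier route that we know already avoids infinitary logic. One constructs
a terminal structure as in \cite{HS98}, or as in the coalgebraic versions of Moss and
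Viglizzo \cite{MV,Vig}, and applies Lambek's lemma \cite{Lam}. This route is mentioned
in \cite{Gua17}, with credit to Heinsalu \cite{Hei}, and Guarino later gave a
coalgebraic treatment of conditioning events \cite{Gua25}. In terms of hierarchies, the
route is as follows. One collects the hierarchies that occur anywhere in the class of
all type structures. One assigns a belief to each by choosing a type that realizes it,
and checks that this yields a well-defined type structure. One proves that morphisms
preserve hierarchies, and that each collected hierarchy is its own hierarchy. Finally,
for Lambek's argument, one builds a second structure out of the beliefs over the first
and shows that the two are isomorphic.

We construct the \emph{inverse} of the belief function instead. This is an explicit
map $\gamma$ from beliefs to hierarchies, which makes sense before any type space has
been chosen. We prove two facts about it: it is a measurable embedding
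(Lemma~\ref{lem:embedding}), and the map $h$ from types to their hierarchies is the
only solution of an equation of the form $h=\gamma\circ\wh h\circ\beta$, where $\beta$
gives the beliefs of the types (Lemma~\ref{lem:equation}). We then take the largest
profile of sets that $\gamma$ reproduces and put $\beta^*:=\gamma^{-1}$. This structure
is belief-complete by definition. It is terminal because the equation is now the
definition of a morphism, and non-redundant because the identity solves the equation.
There are no realizing types to choose, no preservation lemma for morphisms, and no
second structure. Nor do we need a formal language, a coherence condition, or an
extension theorem for measures.

The ingredients have precedents. The hierarchies and the use of the $\pi$--$\lambda$
theorem come from \cite{HS98}. Heifetz and Samet \cite{HS99} showed how to extract
their space from the coherent hierarchies by a transfinite process, and Fukuda
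\cite{Fuk} describes it through coherence at all countable orders. Our fixed point is a
counterpart of these descriptions, obtained without ordinals by the Knaster--Tarski
argument \cite{Tar}. Closest in method is Levy \cite{Lev}, who obtains a final
coalgebra as the ``co-founded part'' of an injectively structured corecursive algebra.
Our two lemmas play the roles of his two hypotheses, although we invoke none of his
results. Our contribution is the direct proof of Guarino's theorem along these lines,
with the players' knowledge of their own types built into $\gamma$.

\subsection{A Caveat on Terminology}

As in \cite{Gua17}, \emph{universal} means that all three properties hold.
Belief-completeness refers to beliefs about nature and the \emph{opponents}, as it does
in the belief-completeness theorem of \cite[Section~6.3]{Gua17}.\footnote{The
definition in \cite[Section~3.3]{Gua17} asks for surjectivity of the belief function,
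and has to be read in this sense. A type is certain of itself, so no type holds a belief
with a non-degenerate marginal on the player's own types.} We prove the strong form
stated there: types correspond to such beliefs by a measurable isomorphism. The
soundness and completeness of the logic used as a tool in \cite{Gua17} are separate
results, which we neither use nor reprove.

\subsection{Synopsis}

Sections~\ref{sec:prelim} and~\ref{sec:types} recall the definitions and their
elementary consequences. Section~\ref{sec:terminal} contains the construction and the
proof of terminality. Non-redundancy and belief-completeness are read off in
Sections~\ref{sec:nonred} and~\ref{sec:complete}.

\section{Preliminaries}\label{sec:prelim}

Fix a measurable space $(S,\Sigma_S)$ of states of nature, a family
$\cB\subseteq\Sigma_S\setminus\{\varnothing\}$ of conditioning events, and a set $I$ of
players. We call $(S,\Sigma_S,\cB)$ a \emph{conditional measurable space}. Neither
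$\cB$ nor $I$ has to be countable. Products carry the product $\sigma$-algebra.
Subsets, measurable or not, carry the trace $\sigma$-algebra. A \emph{measurable
isomorphism} is a measurable bijection with a measurable inverse.

\begin{definition}[Conditional Probability System]
Let $Y$ be a measurable space and $Z:=S\times Y$. A \emph{conditional probability
system} (CPS) on $Z$ is a family $\mu=(\mu_B)_{B\in\cB}$ of $\sigma$-additive
probability measures on $Z$ such that
\[
\mu_B(B\times Y)=1
\qquad\text{and}\qquad
\mu_B(E)\,\mu_C(B\times Y)=\mu_C(E)
\]
for all $B\subseteq C$ in $\cB$ and all measurable $E\subseteq B\times Y$. The set
$\DB(Z)$ of these systems carries the $\sigma$-algebra generated by the
\emph{evaluations} $\mu\mapsto\mu_B(E)$, for $B\in\cB$ and $E\subseteq Z$ measurable.
\end{definition}

Suppose that $f:S\times Y\to S\times Y'$ is measurable and preserves the
$S$-coordinate. Since $f^{-1}(B\times Y')=B\times Y$, the \emph{image}
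$\wh f(\mu):=(\mu_B\circ f^{-1})_{B\in\cB}$ of a CPS is a CPS. The map $\wh f$ is
measurable, because its composition with an evaluation is an evaluation, and
$\wh{g\circ f}=\wh g\circ\wh f$. Marginals are images under projections.

A $\pi$-system is a family of sets closed under binary intersections. A
$\lambda$-system contains the whole space and is closed under complements and countable
disjoint unions. Dynkin's theorem \cite[Theorem~3.2]{Bil} says that a $\lambda$-system
containing a $\pi$-system $\mathcal P$ contains $\sigma(\mathcal P)$. It has the
following standard consequence (cf.\ \cite[Lemma~4.5]{HS98}).

\begin{lemma}\label{lem:dynkin}
If a $\pi$-system $\mathcal P$ generates the $\sigma$-algebra of $Z$, then the
evaluations $\mu\mapsto\mu_B(E)$ with $B\in\cB$ and $E\in\mathcal P$ separate the
points of $\DB(Z)$ and generate its $\sigma$-algebra.
\end{lemma}

\begin{proof}
Fix $B$. The events on which two probability measures $\mu_B,\mu'_B$ agree form a
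$\lambda$-system. So do the events $E$ for which $\mu\mapsto\mu_B(E)$ is measurable
with respect to a given $\sigma$-algebra on $\DB(Z)$. Apply Dynkin's theorem to each.
\end{proof}

\begin{notation}
Let $0\notin I$ denote nature and $I_0:=I\cup\{0\}$. The letter $j$ always ranges over
$I$. For a profile $(X_j)_{j\in I}$ of measurable spaces, put $X_0:=S$ and
$X_{-j}:=\prod_{i\in I_0\setminus\{j\}}X_i$. We write $X$ both for the profile and for
the product $\prod_{i\in I_0}X_i$. A \emph{profile map} $f:X\to X'$ is a family of
measurable maps $f_i:X_i\to X'_i$ with $f_0=\mathrm{Id}_S$. It acts coordinatewise on
$X$, and also on $X_{-j}$, where it is denoted $f_{-j}$.
\end{notation}

For $x\in X_j$ and $\nu\in\DB(X_{-j})$, let $\delta_x\otimes\nu\in\DB(X)$ be the image
of $\nu$ under $y\mapsto(x,y)$. Given $B$, it assigns probability
$\mathbf 1_A(x)\,\nu_B(E)$ to a measurable rectangle
$A\times E\subseteq X_j\times X_{-j}$. Hence $(x,\nu)\mapsto\delta_x\otimes\nu$ is
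measurable, by Lemma~\ref{lem:dynkin}. For a profile map $f$, the identity
$f(x,y)=(f_j(x),f_{-j}(y))$ gives
\begin{equation}\label{eq:product}
\wh f(\delta_x\otimes\nu)=\delta_{f_j(x)}\otimes\wh{f_{-j}}(\nu).
\end{equation}

\section{Type Structures}\label{sec:types}

\subsection{Standard Formulation}

\begin{definition}[Type Structure and Type Morphism]
A \emph{type structure} $\sT=(T_j,m_j)_{j\in I}$ consists of measurable spaces $T_j$
and measurable maps $m_j:T_j\to\DB(T)$ such that, for all $t\in T_j$ and $B\in\cB$, the
marginal of $m_j(t)_B$ on $T_j$ is the Dirac measure $\delta_t$. A \emph{type morphism}
from $\sT$ to $\sT'$ is a profile map $f:T\to T'$ with $m'_j\circ f_j=\wh f\circ m_j$
for all $j$. It is a \emph{type isomorphism} if every $f_j$ is a measurable
isomorphism.
\end{definition}

Put $\beta_j:=\marg_{T_{-j}}\circ\, m_j:T_j\to\DB(T_{-j})$. Then
\begin{equation}\label{eq:beta}
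m_j(t)=\delta_t\otimes\beta_j(t).
\end{equation}
Indeed, $m_j(t)_B(A\times T_{-j})=\mathbf 1_A(t)\in\{0,1\}$ for measurable
$A\subseteq T_j$, so the two sides agree on measurable rectangles and
Lemma~\ref{lem:dynkin} applies. Conversely, any measurable maps
$\beta_j:T_j\to\DB(T_{-j})$ define a type structure through \eqref{eq:beta}. By
\eqref{eq:product} and \eqref{eq:beta}, a profile map $f$ is a type morphism if and
only if
\begin{equation}\label{eq:morphism}
\beta'_j\circ f_j=\wh{f_{-j}}\circ\beta_j\qquad\text{for all }j.
\end{equation}

\subsection{Infinite Hierarchies of Beliefs}

\begin{definition}[Hierarchies]
Define profiles $H^k$, recursively in $k\ge0$, and a profile $H$ by
\[
H^k_j:=\prod_{0\le l<k}\DB(H^l),\qquad H_j:=\prod_{l\ge0}\DB(H^l),
\]
where the empty product $H^0_j$ is a singleton. The coordinates of a \emph{hierarchy}
$x\in H_j$ are written $x^{(l)}$. The profile map $\pi^k:H\to H^k$ keeps the
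coordinates with $l<k$.
\end{definition}

\begin{definition}[Description Map]
The \emph{description map} of a type structure $\sT$ is the profile map $h:T\to H$
such that
\begin{equation}\label{eq:h}
h_j(t)^{(k)}=\wh{\pi^k\circ h}\,\bigl(m_j(t)\bigr)
\qquad\text{for all }j\in I,\ t\in T_j,\ k\ge0.
\end{equation}
\end{definition}

The right-hand side involves only the coordinates of the $h_i$ of index less than $k$,
and it is measurable in $t$ when these are measurable. Thus \eqref{eq:h} is a recursion
on $k$, and exactly one profile map satisfies it.

\subsection{Large Type Structures}

\begin{definition}[Universal Type Structure]
A type structure $\sT$ is
\begin{itemize}
\item \emph{terminal} if every type structure has exactly one type morphism to $\sT$;
\item \emph{non-redundant} if, for every $j$, the $\sigma$-algebra generated by $h_j$
separates the points of $T_j$;
\item \emph{belief-complete} if every $\beta_j:T_j\to\DB(T_{-j})$ is surjective;
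\item \emph{universal} if it has all three properties.
\end{itemize}
\end{definition}

\section{Terminality}\label{sec:terminal}

We now construct the structure $\sT^*$ of the following theorem.

\begin{theorem}[Terminality]\label{th:terminal}
On every conditional measurable space, and for every set of players, there is a
terminal type structure $\sT^*$. It is unique up to type isomorphism.
\end{theorem}

\subsection{The Hierarchy Generated by a Belief}

A \emph{subprofile} is a profile $X$ of arbitrary, possibly empty, subsets
$X_j\subseteq H_j$. Inclusions and unions of subprofiles are taken player by player.
We keep the symbol $\pi^k$ for the restriction of $\pi^k$ to $X$.

A player who has a belief about nature and her opponents' hierarchies can compute her
own hierarchy. At each order she truncates that belief and adds certainty of the orders
she has already computed.

\begin{definition}[Generated Hierarchy]
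For a subprofile $X$ and $\nu\in\DB(X_{-j})$, let $\gamma^X_j(\nu)$ be the hierarchy
$x\in H_j$ such that
\begin{equation}\label{eq:gamma}
x^{(k)}=\delta_{\pi^k_j(x)}\otimes\wh{\pi^k_{-j}}(\nu)\qquad\text{for all }k\ge0.
\end{equation}
\end{definition}

Since $\pi^k_j(x)=(x^{(0)},\dots,x^{(k-1)})$, this too is a recursion with exactly one
solution.

\begin{lemma}[Embedding]\label{lem:embedding}
For every subprofile $X$, the map $\gamma^X_j:\DB(X_{-j})\to H_j$ is a measurable
isomorphism onto its image.
\end{lemma}

\begin{proof}
By \eqref{eq:gamma} and induction on $k$, every coordinate of $\gamma^X_j$ is
measurable. For $B\in\cB$ and measurable $E\subseteq H^k_{-j}$, the same equation gives
\[
\nu_B\bigl((\pi^k_{-j})^{-1}(E)\bigr)=x^{(k)}_B(H^k_j\times E),
\qquad\text{where }x=\gamma^X_j(\nu).
\]
The right-hand side is a measurable function of $x$. As $k$ and $E$ vary, the sets
$(\pi^k_{-j})^{-1}(E)$ form an increasing union of $\sigma$-algebras, hence a
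$\pi$-system. They generate the $\sigma$-algebra of $X_{-j}$, because each coordinate
is kept by some $\pi^k_{-j}$. By Lemma~\ref{lem:dynkin}, $\nu$ is determined by $x$ and
depends measurably on it.
\end{proof}

\begin{lemma}[Characterization of Descriptions]\label{lem:equation}
Let $\sT$ be a type structure, $X$ a subprofile, and $f:T\to X$ a profile map. Then
$f$, regarded as a map into $H$, is the description map of $\sT$ if and only if
\begin{equation}\label{eq:key}
f_j=\gamma^X_j\circ\wh{f_{-j}}\circ\beta_j\qquad\text{for all }j.
\end{equation}
\end{lemma}

\begin{proof}
For $t\in T_j$, put $x:=f_j(t)$ and $\nu:=\wh{f_{-j}}(\beta_j(t))$. By
\eqref{eq:product} and \eqref{eq:beta},
\[
\wh{\pi^k\circ f}\,\bigl(m_j(t)\bigr)=\delta_{\pi^k_j(x)}\otimes\wh{\pi^k_{-j}}(\nu).
\]
So $f$ satisfies \eqref{eq:h} at $t$ for all $k$ exactly when $x$ satisfies
\eqref{eq:gamma}, that is, when $x=\gamma^X_j(\nu)$.
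\end{proof}

\subsection{The Terminal Type Structure via a Greatest Fixed Point}

For a subprofile $X$, let $\Gamma(X)$ be the subprofile whose $j$-th component is the
image of $\gamma^X_j$. The operator $\Gamma$ is monotone: if $X\subseteq Y$, with
inclusion map $\iota$, then $\gamma^X_j=\gamma^Y_j\circ\wh{\iota_{-j}}$ by
\eqref{eq:gamma}. Put
\[
T^*:=\bigcup\,\{X : X\text{ is a subprofile and }X\subseteq\Gamma(X)\}.
\]
Each $X$ in this union satisfies $X\subseteq\Gamma(X)\subseteq\Gamma(T^*)$, so
$T^*\subseteq\Gamma(T^*)$. Applying $\Gamma$ shows that $\Gamma(T^*)$ is itself a term
of the union. Hence $\Gamma(T^*)=T^*$. By Lemma~\ref{lem:embedding},
\begin{equation}\label{eq:iso}
\gamma^*_j:=\gamma^{T^*}_j:\DB(T^*_{-j})\longrightarrow T^*_j
\quad\text{is a measurable isomorphism.}
\end{equation}

\begin{definition}[The Type Structure $\sT^*$]\label{def:star}
Let $\sT^*$ be the type structure with type spaces $T^*_j$ that is defined, through
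\eqref{eq:beta}, by $\beta^*_j:=(\gamma^*_j)^{-1}$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th:terminal}]
Let $\sT$ be a type structure with description map $h$, and put $X_j:=h_j(T_j)$.
Lemma~\ref{lem:equation}, applied to $h:T\to X$, gives $X\subseteq\Gamma(X)$. Therefore
$X\subseteq T^*$, and $h$ is a profile map into $T^*$.

By \eqref{eq:morphism}, a profile map $f:T\to T^*$ is a type morphism if and only if
$(\gamma^*_j)^{-1}\circ f_j=\wh{f_{-j}}\circ\beta_j$ for all $j$. This is
\eqref{eq:key} for the subprofile $T^*$, so it holds if and only if $f=h$. Thus $\sT^*$
is terminal.

Two terminal structures admit morphisms in both directions. Each composite is a
morphism from a terminal structure to itself, hence the identity. The two structures
are therefore isomorphic.
\end{proof}

\begin{remark}\label{rem:nonempty}
The spaces $T^*_j$ are nonempty. Well-order $S$ and put $\mu_B:=\delta_{\min B}$. This
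is a CPS on $S$: for $E\subseteq B\subseteq C$, either $\min C\in B$, in which case
$\mu_B=\mu_C$ and $\mu_C(B)=1$, or else $\mu_C(B)=\mu_C(E)=0$. Give each player a
single type with this belief. The resulting structure maps into $\sT^*$.
\end{remark}

\section{Non-redundancy}\label{sec:nonred}

\begin{theorem}[Non-redundancy of $\sT^*$]\label{th:nonred}
The description map of $\sT^*$ is the inclusion of $T^*$ in $H$, and $\sT^*$ is
non-redundant.
\end{theorem}

\begin{proof}
Since $\gamma^*_j\circ\beta^*_j$ is the identity of $T^*_j$, the identity of $T^*$
satisfies \eqref{eq:key}. Lemma~\ref{lem:equation} gives the first claim. Two distinct
hierarchies differ in some evaluation of some coordinate, so a measurable subset of
$H_j$ separates them. This gives the second.
\end{proof}

\begin{remark}\label{rem:same}
Every description of a type of player $j$ lies in $T^*_j$, and every element of $T^*_j$
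describes itself. So $T^*_j$ is exactly the set of descriptions of $j$'s types in all
type structures. Moreover, $m^*_j(h_j(t))=\wh h(m_j(t))$, since $h$ is a morphism.
These two properties are the definition of the structure in
\cite[Section~4.2]{Gua17}, which therefore coincides with $\sT^*$.
\end{remark}

\section{Belief-Completeness}\label{sec:complete}

Belief-completeness was built into Definition~\ref{def:star}, so we can state the full
result.

\begin{theorem}[Universality of $\sT^*$]\label{th:universal}
Let $(S,\Sigma_S)$ be any measurable space, $\cB$ any family of nonempty measurable
subsets of $S$, and $I$ any set of players. Then $\sT^*$ is a universal type structure
on $(S,\Sigma_S,\cB)$ with nonempty type spaces, and every universal type structure is
type isomorphic to it. For every $j\in I$, the map
\[
\beta^*_j:T^*_j\longrightarrow\DB(T^*_{-j})
\]
is a measurable isomorphism.
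\end{theorem}

\begin{proof}
The map $\beta^*_j$ is the inverse of the measurable isomorphism \eqref{eq:iso}. In
particular, $\sT^*$ is belief-complete. The remaining assertions are
Theorems~\ref{th:terminal} and~\ref{th:nonred} and Remark~\ref{rem:nonempty}.
\end{proof}

\end{document}
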